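# Communication, Statistical Queries, and Binary Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $m$ parties can learn a concept class $\mathcal F$ by exchanging $b$ bits each, how many statistical queries are needed to learn it? How accurate must they be? Steinhardt, Valiant, and Wager showed that $2bm$ queries of tolerance $\Omega(1/(m2^b))$ suffice. We show that, for every finite class, $\mathcal O(\log|\mathcal F|)$ yes/no queries of tolerance $\Omega(1/(m2^{b/2}))$ suffice. The number of yes/no queries, the dependence on $m$, and the exponent $b/2$ are all optimal. For large query budgets we determine the best tolerance up to a constant factor. We also sharpen the companion reduction from statistical queries to streaming, bringing its memory down to $\log_2|\mathcal F|$ plus a logarithmic number of bits.

## 1 Introduction

A learner whose data are spread over many devices may see only a few bits about each example. Such learners are hard to analyze directly, since every message can depend on all earlier ones. A common remedy is to replace the protocol by a statistical query (SQ) algorithm, which sees only approximate expectations. The standard tool for doing so is a reduction of Steinhardt, Valiant, and Wager [2016], henceforth SVW.

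This reduction determines the cost of a protocol only up to a polynomial, and every lower bound derived from it inherits the loss. It also leaves a more basic matter unsettled. The reduction follows the protocol bit by bit, so a long conversation requires many queries. Yet the conversation serves only to locate one concept in a class. One might hope to skip it and find the concept by binary search.

### 1.1 Our Contributions

We work in the two settings of SVW:

- **Multi-party communication:** each of $m$ parties holds one example and broadcasts at most $b$ bits, over any number of rounds and in an adaptive order.
- **Memory-limited streaming:** the learner reads examples one at a time and keeps a bounded state between them.

Our main result is that binary search is always possible, and that it needs only half as many bits of precision per communicated bit as the SVW reduction.

**Theorem.** *A finite class $\mathcal F$ that is learnable by $m$ parties with $b$ bits each is learnable from $\mathcal O(\log|\mathcal F|)$ yes/no statistical queries of tolerance $\Omega(1/(m2^{b/2}))$.*

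The table compares our reductions with the earlier one, at constant failure probability. Here $\mathcal X$ is the domain of the examples.

| Reduction | Assumption | Queries | Order of tolerance |
|---|---|---|---|
| SVW, Proposition 3 | none | $2bm$ | $2^{-b}/m$ |
| Theorem 1 | $\mathcal F$ finite | $80\ln\lvert\mathcal F\rvert$ | $2^{-b/2}/m$ |
| Theorem 3 | $\mathcal X$ finite | any $Q\ge\mathrm{poly}(m,2^b,\log\lvert\mathcal X\rvert)$ | $\min\{1,2^{-b/2}\sqrt{\log Q}\}/m$ |
| Theorem 4 | fixed speaking order | $\mathrm{poly}(m,2^b)$ | $2^{-b/2}/m$ |
| Theorem 4 | none | $\mathrm{poly}(m,2^b)$ | $2^{-b/2}/(m\sqrt{bm})$ |

#### Lower Bounds

The third row is optimal up to an absolute constant. The tolerance in the second row is optimal up to a factor $\mathcal O(\sqrt b)$. Applied to parities, the new reduction loses nothing in the leading term.

**Corollary.** *If $\mathrm{poly}(n)$ parties, each holding $k$ examples, learn $n$-bit parities by an arbitrary interactive protocol, then $k+b\ge n-\mathcal O(\log n)$.*

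#### Upper Bounds

SVW's second theorem turns $\mathrm{poly}(n)$ queries of tolerance $1/\mathrm{poly}(n)$ into a streaming algorithm with $\mathcal O(\log|\mathcal F|\log n)$ bits of memory. We replace this product by a sum.

**Theorem.** *Under the same hypothesis, any finite class of distributions is learnable from $\mathrm{poly}(n,\log|\mathcal F|)$ samples with $\log_2|\mathcal F|+\mathcal O(\log n+\log\log|\mathcal F|)$ bits of memory.*

With leading term $(1+\eta)\log_2|\mathcal F|$ for a constant $\eta>0$, we also reduce SVW's sample overhead from $\log|\mathcal F|$ to $(\log\log|\mathcal F|)^2$.

#### Open Problems

Our main reduction solves a fixed-point problem before each query. Unlike SVW's bit-by-bit simulation, it need not be computationally efficient, and we do not know when it can be made so. We also leave open whether the factor $\sqrt{bm}$ in the last row can be removed.

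### 1.2 Related Work

The SQ model is due to Kearns [1998]. Ben-David and Dichterman [1998] related it to learners that extract a few bits from each example once. Feldman et al. [2013, 2015] sharpened that one-way simulation for the variance-sensitive oracle VSTAT. SVW treated arbitrary interaction. Later work uses their parameters unchanged [Daniely and Feldman, 2019; Pensia et al., 2022], and we know of no improvement to them. Feldman and Ghazi [2017] estimate the mean of a function of $m$ examples with tolerance of order $1/m$, but they assume bounded density ratios and use exponentially many queries in $m$.

For streaming, Gonen et al. [2020] build on SVW's memory bound. Feldman [2017] simulates $m_0$ queries of tolerance $\tau$ with $\mathcal O(R\tau^{-2}\log m_0)$ bits, where $R$ is the KL radius of the class. That bound is incomparable to ours.

Several of our ingredients have precedents. Changing one party's input at a time is familiar from communication lower bounds [Jayram, 2009; Braverman et al., 2016], and identities like (2) appear in Han et al. [2018]. Measuring progress by unresolved pairs comes from Dasgupta [2005]. Our fixed-point map is a version of Weiszfeld's [1937] iteration for the geometric median, in a geometry that moves with the point. Lemma 10 is a form of the Grothendieck–Maurey theorem on operators from $L_1$ to Hilbert space [Maurey, 1974], which we prove by the classical method of repeated truncation. Theorem 3 uses multiplicative weights as in Hardt and Rothblum [2010], Feldman [2017], and Feldman and Ghazi [2017]. Theorem 4 builds on SVW's simulator. Theorem 7 combines their heavy-path speculation with region growing in the style of Seymour [1995].

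### 1.3 Preliminaries

A class $\mathcal F$ is a set of distributions on $\mathcal X$. An algorithm *$(\varepsilon,\delta)$-learns* $\mathcal F$ if, whenever the data come from $p\in\mathcal F$, its output satisfies $\rho(p,\hat p)\le\varepsilon$ with probability at least $1-\delta$. The loss $\rho$ is arbitrary unless we say otherwise. Outside Theorem 4 we take $\mathcal X$ to be finite, but only Theorem 3 depends on its size.

For any signed measure $\nu$, write $\nu[f]=\sum_x\nu(x)f(x)$. The norm $\|\cdot\|$ is Euclidean, $\mathrm{TV}$ is total variation distance, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants.

A *statistical query* $\psi:\mathcal X\to[-1,1]$ of tolerance $\tau$ returns $p[\psi]$ with adversarial error at most $\tau$. A *threshold query* also specifies a number $t$ and returns one bit. The answer 1 certifies $p[\psi]\ge t-\tau$, and the answer 0 certifies $p[\psi]\le t+\tau$. One statistical query answers a threshold query of the same tolerance.

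## 2 Multi-Party Communication

An *$(m,b)$-protocol* is a finite tree. At a chance node, a public coin selects a child; this covers random choices of speaker. At a node owned by party $i$, that party selects one of two children, using its example and private coins. Each party owns at most $b$ nodes on any root-to-leaf path. The leaf reached is the *transcript*, and the output is a possibly random function of it. Let $\Pi_p$ be the law of the transcript when the examples are independent draws from $p$.

**Theorem 1.** *Fix an $(m,b)$-protocol, a finite class $\mathcal F$, and $\delta\in(0,1)$. There is a deterministic algorithm that, for every $p\in\mathcal F$, makes at most*

$$80\ln|\mathcal F|\quad\text{threshold queries of tolerance}\quad\frac{\delta}{100\,m\,2^{b/2}}$$

*and returns $p'\in\mathcal F$ with $\mathrm{TV}(\Pi_p,\Pi_{p'})\le\delta$. In particular, if the protocol $(\varepsilon,\delta)$-learns $\mathcal F$, then these queries suffice to $(\varepsilon,2\delta)$-learn $\mathcal F$.*

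For comparison, SVW use $2bm$ queries of tolerance $\delta/(m2^{b+1})$. Suppose the task is to identify $p$ with probability $2/3$. Counting possible answers shows that $\log|\mathcal F|-1$ threshold queries are necessary, and likewise that $bm\ge\log|\mathcal F|-1$. So our query count is optimal up to a constant for *every* such class, and it is always $\mathcal O(bm)$ for them.

The proof starts from the product form of a transcript $z$. Let $w(z)$ be the probability of its public coins. Let $f_{i,z}(x)$ be the probability that party $i$, holding $x$, would follow $z$ at all of its own nodes. Then

$$\Pi_p(z)=w(z)\prod_{i=1}^m p[f_{i,z}],\qquad\text{and we set}\qquad a_i^q(z)=w(z)\prod_{j\ne i}q[f_{j,z}].\tag{1}$$

**Lemma 2.** *For all distributions $p,q$, every party $i$, and every $x$,*

$$\sum_z a_i^q(z)f_{i,z}(x)=1,\qquad\sum_z a_i^q(z)\le2^b,\tag{2}$$

$$\mathrm{TV}(\Pi_p,\Pi_q)\le\frac12\sum_{i,z}a_i^q(z)\,\bigl|(p-q)[f_{i,z}]\bigr|.\tag{3}$$

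The weights in (3) depend only on the reference distribution $q$. We use them to map each example to a vector $u_q(x)$ of length at most 1. By Cauchy–Schwarz, any $p$ whose transcript law is far from $\Pi_q$ moves the mean of $u_q$ by $\Omega(1/(m2^{b/2}))$. Section 4 shows how to choose $q$ so that one query along a suitable direction makes constant progress, whichever answer it receives. Appendix A has the details.

#### Infinite classes

When examples have bounded length, we can drop the finiteness of $\mathcal F$. We can also trade extra queries for a larger tolerance.

**Theorem 3.** *Suppose an $(m,b)$-protocol $(\varepsilon,\delta)$-learns a class $\mathcal F$, and let $Q\ge(m2^b\log(2|\mathcal X|)/\delta)^C$. Then $\mathcal F$ is $(\varepsilon,2\delta)$-learnable with $Q$ statistical queries of tolerance*

$$\frac{c\,\delta}{m}\min\Bigl\{1,\sqrt{2^{-b}\log Q}\Bigr\}.$$

The exponent $b/2$ survives even when neither $\mathcal F$ nor $\mathcal X$ is finite. Here we simulate many runs of the protocol together, so that the oracle must divide its error among them.

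**Theorem 4.** *Suppose an $(m,b)$-protocol $(\varepsilon,\delta)$-learns a class on an arbitrary measurable domain. Then the class is $(\varepsilon,2\delta)$-learnable with $\mathrm{poly}(m,2^b,1/\delta)$ statistical queries of tolerance $c\delta/(m2^{b/2}\sqrt{bm})$. If the sequence of speakers is fixed in advance, tolerance $c\delta/(m2^{b/2})$ suffices.*

#### Optimality

**Theorem 5.** *Let $b\ge4$. In each case below there is a learning problem with $|\mathcal X|\le2^b$ that an $(m,b)$-protocol $(0,1/10)$-learns, but that, for every $Q\ge1$, cannot be $(1/3,1/3)$-learned with $Q$ statistical queries of tolerance $\tau$.*

*(a) $m\ge1$ and $\tau\ge\frac Cm\min\{1,\sqrt{2^{-b}\log(2Q)}\}$. Here $\log|\mathcal F|=2^{b-2}$.*

*(b) $m\ge2b$ and $\tau\ge Cb\sqrt Q/(m2^{b/2})$. Here $\log|\mathcal F|=b-2$, and the task is exact identification.*

Part (a) matches Theorem 3 at $\delta=1/10$. With $Q=\mathcal O(\log|\mathcal F|)$, it matches Theorem 1 up to $\mathcal O(\sqrt b)$. Its loss is not a metric, but part (b) shows that Theorem 1 is tight up to $\mathcal O(b^{3/2})$ even for exact identification.

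#### Parity lower bounds

**Corollary 6.** *Suppose each party holds $k$ uniformly random examples labeled by an unknown $n$-bit parity. Any $(m,b)$-protocol that identifies the parity with probability $2/3$ has $m\ge c\,2^{(n-k-b)/2}/\sqrt n$.*

For interactive protocols, SVW obtain $2^{(n-k-2b)/3-7}/(bn)$. They reach the threshold $k+b\approx n$ only for one-way protocols, through a separate $\chi^2$ argument. Direct information-theoretic methods also apply to parities. The point of Corollary 6 is that the threshold now follows from the usual SQ bound alone.

## 3 Memory-Limited Streaming

A streaming learner computes its next state from its current state, the next example, and fresh random bits. As in SVW, only the state counts as memory.

**Theorem 7.** *Suppose a deterministic algorithm $(\varepsilon,0)$-learns a finite class $\mathcal F$ with $m_0$ statistical queries of tolerance $\tau\le1$. Let $\eta\in(0,1]$, $\delta\in(0,1)$, and $1\le k\le m_0$. For some*

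$$B=\mathcal O\Bigl(\frac{(\log\log(4|\mathcal F|))^2}{\eta^2\tau^2}\log\frac{2m_0}{\delta}\Bigr),$$

*the class is $(\varepsilon,\delta)$-learnable from a stream with*

$$B\cdot\min\{m_0,\ \lceil m_0/k\rceil+2\log|\mathcal F|\}\ \text{ samples and}$$

$$(1+\eta)\log|\mathcal F|+\mathcal O(\log m_0+k\log B)\ \text{ bits of memory.}$$

SVW's sample bound contains the product $\lceil m_0/k\rceil\log|\mathcal F|$, and their memory bound contains the product $\log|\mathcal F|\log m_0$. Both are now sums. Taking $k=1$ and $\eta=1/\log(2|\mathcal F|)$ gives the statement in the introduction. Its leading constant is optimal, because identifying $p$ with probability $2/3$ requires $2|\mathcal F|/3$ final states.

#### Proof Sketch for Theorem 7

The learner stores a node of a decision tree, so we must bound the number of reachable nodes. A concept near a threshold can reach both children, and this duplication compounds with depth. We control it by moving each threshold slightly.

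**Lemma 8.** *Let $J=1+\lceil\log_{1+\eta}\log(2|\mathcal F|)\rceil$ and $\gamma=\tau/(4J)$. For every nonempty $V\subseteq\mathcal F$, query $\psi$, and real $t$, there is a $t'$ with $|t'-t|\le\tau/2-\gamma$ such that*

$$V_0=\{p\in V:p[\psi]<t'+\gamma\}\quad\text{and}\quad V_1=\{p\in V:p[\psi]>t'-\gamma\}$$

*satisfy $|V_0|^{1+\eta}+|V_1|^{1+\eta}\le|V|^{1+\eta}$.*

Each level of the tree then has at most $|\mathcal F|^{1+\eta}$ reachable nodes. Appendix B gives the full argument.

## 4 Euclidean Features, Fixed Points, and Binary Search

We now isolate the search principle behind Theorem 1. Declare some pairs of distinct concepts to be *conflicts*. The goal is to return a concept that does not conflict with the true one. Let $\mathrm{conv}(\mathcal F)$ be the set of mixtures of concepts.

**Proposition 9.** *Let $\mathcal F$ be finite and $\alpha>0$. For each $q\in\mathrm{conv}(\mathcal F)$, let $u_q$ map $\mathcal X$ into the unit ball of $\mathbb R^d$, continuously in $q$. Suppose that for every $q$ and every conflict $\{p,p'\}$,*

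$$\max\bigl\{\|(p-q)[u_q]\|,\ \|(p'-q)[u_q]\|\bigr\}\ge\alpha.\tag{4}$$

*Then a deterministic algorithm finds a concept not in conflict with the true one, using at most $80\ln|\mathcal F|$ threshold queries of tolerance $\alpha/100$.*

Condition (4) does not by itself make the features useful. Most concepts could be far from $q$ and still have the same feature mean as one another. We therefore choose $q$ to be a median of the concepts *in its own feature space*; Brouwer's theorem supplies such a $q$. Concepts far from a median must lie in different directions from it, and so a random projection separates many of them. The next lemma makes the projection a bounded query at a constant-factor cost.

**Lemma 10.** *For every map $u$ from $\mathcal X$ into a Euclidean unit ball, there is a random function $\psi:\mathcal X\to[-1,1]$ such that, for every signed measure $\nu$,*

$$\Pr\bigl[\,|\nu[\psi]|\ge\|\nu[u]\|/24\,\bigr]\ge1/2.$$

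The same principle shortens SQ algorithms themselves.

**Theorem 11.** *Let $\rho$ be a metric. If a deterministic algorithm $(\varepsilon,0)$-learns a finite class $\mathcal F$ with $m_0$ queries of tolerance $\tau$, then $\mathcal F$ is $(2\varepsilon,0)$-learnable with $80\ln|\mathcal F|$ threshold queries of tolerance $\tau/(300\sqrt{m_0})$.*

## A Proofs for Section 2

### A.1 Proof of Lemma 2

Fix $i$. Draw an outcome at every chance node. For each other party, draw its private coins and an example from $q$. Let $Z$ be the set of transcripts compatible with these draws, so that $\Pr[z\in Z]=a_i^q(z)$.

The compatible subtree branches only at nodes of party $i$, and that party follows exactly one of its paths. Hence

$$|Z|\le2^b\qquad\text{and}\qquad\sum_{z\in Z}f_{i,z}(x)=1\ \text{ for all }x.\tag{5}$$

Taking expectations gives (2).

Next, all nonnegative numbers $\ell_i$ satisfy

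$$\Bigl(1-\prod_i\ell_i\Bigr)_+\le1-\prod_i\min\{1,\ell_i\}\le\sum_i(1-\ell_i)_+.\tag{6}$$

Apply this on the support of $\Pi_q$, with $\ell_i=p[f_{i,z}]/q[f_{i,z}]$:

$$\mathrm{TV}(\Pi_p,\Pi_q)=\mathbb E_{z\sim\Pi_q}\Bigl(1-\prod_i\ell_i\Bigr)_+\le\sum_{i,z}a_i^q(z)\bigl((q-p)[f_{i,z}]\bigr)_+.$$

By (2), $\sum_z a_i^q(z)(q-p)[f_{i,z}]=0$ for each $i$. The sum of positive parts is therefore half the sum of absolute values, which gives (3). ∎

### A.2 Proof of Theorem 1

Define

$$u_q(x)=\Bigl(\sqrt{a_i^q(z)/m}\;f_{i,z}(x)\Bigr)_{i,z}.$$

This is continuous in $q$. Since $f_{i,z}^2\le f_{i,z}$, the identity in (2) gives $\|u_q(x)\|\le1$. By (3), Cauchy–Schwarz, and the inequality in (2),

$$\mathrm{TV}(\Pi_p,\Pi_q)\le\frac12\sqrt{m2^b}\,\Bigl(\sum_{i,z}a_i^q(z)\bigl((p-q)[f_{i,z}]\bigr)^2\Bigr)^{1/2}=\frac{m2^{b/2}}2\,\|(p-q)[u_q]\|.$$

Call $\{p,p'\}$ a conflict if $\mathrm{TV}(\Pi_p,\Pi_{p'})>\delta$. For any $q$, one of these two laws is at distance more than $\delta/2$ from $\Pi_q$. Thus (4) holds with $\alpha=\delta/(m2^{b/2})$, and Proposition 9 finds the required $p'$.

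To learn, run the protocol on examples generated from $p'$. The probability of an output that is bad for $p$ increases by at most $\delta$. ∎

### A.3 Proof of Theorem 3

Put $L=2^b$ and $\gamma=\delta/2$. For an integer $1\le s\le L$, let

$$\tau=\frac{\gamma}{8m}\sqrt{\frac sL},\qquad\beta=\frac{\gamma}{2m}\,24^{-s}.$$

*A random test.* Given a distribution $q$, choose $i$ uniformly and draw $Z$ as in Appendix A.1. Set $\psi=\sum_{z\in Z}\sigma_zf_{i,z}$, with independent uniform signs $\sigma_z$. By (5), $|\psi|\le1$. We claim that

$$\mathrm{TV}(\Pi_p,\Pi_q)>\gamma\quad\Longrightarrow\quad\Pr\bigl[(p-q)[\psi]\ge4\tau\bigr]\ge\beta.\tag{7}$$

Write $\Delta_z=(p-q)[f_{i,z}]$ and $W=\sum_{z\in Z}|\Delta_z|$. Then $W\le2$ by (5), and $\mathbb EW>2\gamma/m$ by (3). So $W\ge\gamma/m$ with probability at least $\gamma/(2m)$.

Condition on such a choice of $i$ and $Z$. Split $Z$ into $s$ possibly empty blocks, each of size at most $2L/s$. The signed sum $Y=\sum\sigma_z\Delta_z$ over a block is symmetric and has $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/24$,

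$$Y\ge\sqrt{\mathbb EY^2/2}\ge\frac12\sqrt{\frac sL}\sum_{z\text{ in the block}}|\Delta_z|.$$

The blocks are independent, so this holds for all of them with probability at least $24^{-s}$. Summing over blocks proves (7).

*The algorithm.* Let $T=2\tau^{-2}\ln|\mathcal X|$, and start with $q$ uniform. In each phase, query up to $\lceil\beta^{-1}\ln((T+1)/\gamma)\rceil$ independent tests for $q$, with tolerance $\tau$. If an answer exceeds $q[\psi]+2\tau$, update $q(x)\propto q(x)e^{\tau\psi(x)}$ and begin a new phase. If none does, stop and run the protocol on examples generated from $q$.

An update occurs only when $(p-q)[\psi]>\tau$. By Hoeffding's lemma, it changes $\mathrm{KL}(p\|q)$ by

$$-\tau p[\psi]+\ln q[e^{\tau\psi}]\le-\tau(p-q)[\psi]+\tau^2/2\le-\tau^2/2.$$

The divergence starts at no more than $\ln|\mathcal X|$, so there are at most $T+1$ phases. By (7) and a union bound, we stop with $\mathrm{TV}(\Pi_p,\Pi_q)>\gamma$ with probability at most $\gamma$. The total failure probability is at most $\delta+2\gamma=2\delta$.

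The number of queries is at most $24^s(m2^b\log(2|\mathcal X|)/\delta)^{\mathcal O(1)}$. Take $s=\min\{L,\lfloor(\log Q)/10\rfloor\}$. For $C$ large enough, $s\ge1$ and each of the two factors is at most $\sqrt Q$. ∎

### A.4 Proof of Theorem 4

We use the $\ell_2$ mean estimation theorem of Feldman, Guzmán, and Vempala [2017]:

> If $u$ takes values in the unit ball of $\mathbb R^K$, then $2K$ statistical queries of tolerance $c\alpha$ determine $p[u]$ to Euclidean error $\alpha$.

Pad the protocol so that each party sends exactly $b$ bits. Let $\Lambda=1$ if the speaking order is fixed, and $\Lambda=m$ otherwise. The parameters $K,\kappa,\alpha$ are chosen at the end.

*The simulator.* We advance $K$ copies together for $bm$ rounds, drawing their public coins independently from the true laws. For each party in each copy we maintain a pair $(f,\pi)$, initially $(1,1)$. Here $f(x)$ is the probability that the party, holding $x$, would have sent its bits so far. The number $\pi$ is the product of the probabilities with which we chose those bits. The pair is *active* if $\pi\ge\kappa$. Since $\pi$ never increases, an inactive pair stays inactive.

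In a given round, let $(f_k,\pi_k)$ be the speaker's pair in copy $k$. Split $f_k=f_k^0+f_k^1$ according to the next bit, and let $D_k=p[f_k^0-f_k^1]$. Define $u(x)\in\mathbb R^K$ by

$$u(x)_k=\mathbb I[\pi_k\ge\kappa]\,\frac{f_k^0(x)-f_k^1(x)}{\sqrt{2\Lambda K\pi_k}},\qquad\text{and let}\quad H=\{x:\|u(x)\|>1\}.$$

Estimate the mean of $u\,\mathbb I_{H^c}$ to error $\alpha$. Multiply coordinate $k$ by $\sqrt{2\Lambda K\pi_k}$ to obtain $\hat D_k$, and clip this to $[-\pi_k,\pi_k]$ to obtain $\tilde D_k$. Set

$$\pi_k^0=(\pi_k+\tilde D_k)/2,\qquad\pi_k^1=(\pi_k-\tilde D_k)/2.$$

Independently in each copy, choose bit $j$ with probability $\pi_k^j/\pi_k$ and replace the pair by $(f_k^j,\pi_k^j)$. At the end, use the output of a uniformly random copy.

*From estimation error to total variation.* When a party speaks, $1/\pi$ at most doubles in conditional expectation. So its expectation after the party's $j$th bit is at most $2^j$. By Markov's inequality, a given pair ends inactive with probability at most $2^b\kappa$.

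Consider one step, and drop the index $k$. Since $|D|\le p[f]$, we have

$$\sum_{j\in\{0,1\}}|p[f^j]-\pi^j|=\max\{|p[f]-\pi|,\ |D-\tilde D|\}\le|p[f]-\pi|+|D-\hat D|.$$

Hence the relative error $\mathbb I[\pi\ge\kappa]\,|p[f]-\pi|/\pi$, which starts at zero, grows in conditional expectation by at most $\mathbb I[\pi\ge\kappa]\,|D-\hat D|/\pi$.

Now fix the random seeds of the oracle and of all copies but one. In the remaining copy, every transition probability is a function of that copy's own past. Its transcript therefore has law $w(z)\prod_i\pi_i(z)$, where $\pi_i(z)$ is party $i$'s final value of $\pi$. By (1) and (6), this law is within $\sum_i\mathbb E(1-p[f_{i,z}]/\pi_i(z))_+$ of $\Pi_p$.

Averaging over the seeds and the chosen copy, the simulated transcript has distance from $\Pi_p$ at most

$$m2^b\kappa+\sum_{\text{rounds}}\mathbb E\,\frac1K\sum_{k\text{ active}}\frac{|D_k-\hat D_k|}{\pi_k}.\tag{8}$$

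*Bounding the estimation error.* In each round, Cauchy–Schwarz gives

$$\frac1K\sum_{k\text{ active}}\frac{|D_k-\hat D_k|}{\pi_k}\le\frac{p(H)}\kappa+\alpha\sqrt{2\Lambda}\,\Bigl(\frac1K\sum_k\frac1{\pi_k}\Bigr)^{1/2}.$$

Fix $x$. Let $M_i$ be the sum of $f(x)/\pi$ over party $i$'s active pairs in all copies. As that party's $bK$ bits are revealed one at a time, $M_i$ is a supermartingale. It starts at $K$ and has increments of size at most $1/\kappa$. By the maximal form of Azuma's inequality, it ever exceeds $2K$ with probability at most $e^{-K\kappa^2/(2b)}$.

If every $M_i\le2K$, then $\|u(x)\|\le1$, because $(f^0-f^1)^2\le f$ and at most $\Lambda$ distinct parties speak in the round. Thus $\mathbb E\,p(H)\le me^{-K\kappa^2/(2b)}$.

Let $A_t$ be the expectation of $K^{-1}\sum_k1/\pi_k$ in round $t$. For a fixed speaking order,

$$\sum_t\sqrt{A_t}\le m\sum_{j=0}^{b-1}2^{j/2}\le3m2^{b/2}.$$

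In general $\sum_tA_t\le m2^b$, and so $\sum_t\sqrt{A_t}\le m\sqrt b\,2^{b/2}$. By Jensen's inequality, (8) is at most

$$m2^b\kappa+bm^2\kappa^{-1}e^{-K\kappa^2/(2b)}+\alpha\sqrt{2\Lambda}\sum_t\sqrt{A_t}.$$

Take $\kappa=\delta/(3m2^b)$, a sufficiently large $K=\mathrm{poly}(m,2^b,1/\delta)$, and $\alpha$ of the order of the claimed tolerance. Each term is then at most $\delta/3$. The simulator makes $2Kbm$ queries. ∎

### A.5 Proof of Theorem 5

We use the reference-distribution adversary of Blum et al. [1994]. Let $L=2^{b-2}$ and $\mathcal X=\{\perp\}\cup([L]\times\{\pm1\})$. Each party can send its whole example.

For $v\in\{\pm1\}^L$, let $p_v$ produce $\perp$ with probability $1-\theta$, and otherwise $(l,v_l)$ for a uniform $l$. Define $p_*$ in the same way, but with a uniformly random label. For any query $\psi$,

$$(p_v-p_*)[\psi]=\frac\theta L\sum_lv_lh_l,\qquad h_l=\frac{\psi(l,1)-\psi(l,-1)}2\in[-1,1].\tag{9}$$

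The oracle answers $p_*[\psi]$ whenever that is valid. Fix the learner's coins, and consider the run in which it receives only these answers. Its queries and output do not depend on $v$.

(a) Take all $v$, with $\theta=\min\{1,3/m\}$. Let $\rho(p_v,\hat p)$ be the probability that a draw from $\hat p$ is mislabeled, conditioned on its not being $\perp$. Set $\rho=1$ if $\hat p(\perp)=1$. The protocol outputs the point mass at any labeled example it receives. It fails with probability at most $e^{-3}<1/10$.

For uniform $v$, Hoeffding's inequality shows that (9) exceeds $\tau$ in absolute value with probability at most $2e^{-L\tau^2/(2\theta^2)}$. It never exceeds $\theta$. So if $\tau\ge\theta\min\{1,\sqrt{2\ln(20Q)/L}\}$, the reference run is valid with probability at least $9/10$. Its output cannot have loss at most $1/3$ for both $v$ and $-v$. The learner thus succeeds with probability at most $1/2+1/10<2/3$.

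(b) Take the $L$ characters of $\mathbb F_2^{b-2}$ as the vectors $v$. Let $\rho$ be the discrete metric and $\theta=2b/m$. A wrong character is consistent with one example with probability $1-\theta/2$. Outputting a consistent character therefore fails with probability at most $Le^{-b}<1/10$.

By Parseval's identity, (9) has mean square at most $\theta^2/L$ over a uniform character. If $\tau\ge\theta\sqrt{10Q/L}$, the reference run is again valid with probability at least $9/10$. The learner succeeds with probability at most $1/L+1/10<2/3$. ∎

### A.6 Proof of Corollary 6

Treat each $k$-tuple as one example. Distinct parities have transcript laws at distance at least $1/3$. So Theorem 1, with $\delta=1/4$, identifies the parity using at most $80n$ threshold queries of tolerance $\tau=1/(400m2^{b/2})$.

Write labels as signs, and let $\chi_v$ be the parity indexed by $v$. Relative to the uniform distribution, a tuple has density $\phi_v=\prod_{j=1}^k(1+y_j\chi_v(x_j))$. The functions $\phi_v-1$ are orthogonal, with squared norm $2^k-1$.

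Answer every query according to the uniform distribution. By Bessel's inequality, each answer is invalid for at most $2^k/\tau^2$ parities. At most one parity can be consistent with all the answers. Hence $80n\,2^k/\tau^2\ge2^n-1$, which gives the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 8

By symmetry, assume that at most half of $V$ has $p[\psi]<t$. For $0\le j\le J$, let $x_j$ be the fraction of $V$ with $p[\psi]<t-2j\gamma$.

Some $j<J$ has $x_{j+1}\ge x_j^{1+\eta}$. Otherwise we would have

$$0<x_{J-1}\le2^{-(1+\eta)^{J-1}}\le\frac1{2|\mathcal F|},$$

which is impossible for a fraction of $V$. For this $j$, set $t'=t-(2j+1)\gamma$. Then

$$\frac{|V_0|^{1+\eta}+|V_1|^{1+\eta}}{|V|^{1+\eta}}\le x_j^{1+\eta}+(1-x_{j+1})\le1.\qquad∎$$

### B.2 Proof of Theorem 7

Assume that the SQ algorithm makes exactly $m_0$ queries. We maintain a set $V$ of candidates, initially $\mathcal F$.

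*Answering one query.* Given an estimate $y$ of $p[\psi]$, start with $[l,r]=[-1,1]$. While $r-l>2\tau$, apply Lemma 8 at the midpoint $t$:

- If $y\le t'$, replace $V$ by $V_0$ and $r$ by $t+\tau/2$.
- Otherwise, replace $V$ by $V_1$ and $l$ by $t-\tau/2$.

Abort if $V$ becomes empty. Each step halves $r-l-\tau$, so the search ends. The interval always contains the mean of $\psi$ under every member of $V$. Its final midpoint is therefore a valid answer for all of them. If $|y-p[\psi]|<\gamma$, the true concept stays in $V$.

*The tree.* The possible outcomes of these searches form a tree of depth $m_0$, with a nonempty set $V$ at each node. Give a node weight $|V|^{1+\eta}\ge1$. By Lemma 8, its children have total weight at most its own. So the tree has at most $(m_0+1)|\mathcal F|^{1+\eta}$ nodes.

Call a child *heavy* if it has more than half its parent's weight. A node has at most one heavy child. Every path takes at most $2\log|\mathcal F|$ non-heavy steps.

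*The stream.* Starting with the current node, follow heavy children as far as possible to list up to $k$ internal nodes. Estimate all their queries from one fresh batch of $B=\lceil2\gamma^{-2}\ln(2m_0^2/\delta)\rceil$ examples. To do so, round each value $\psi(x)$ to $\pm1$ without bias and keep one counter per query. Then descend the tree until leaving the list.

Each batch descends $k$ levels, takes a non-heavy step, or ends the run. Each batch that does not abort descends at least one level. Hence there are at most $\min\{m_0,\lceil m_0/k\rceil+2\log|\mathcal F|\}$ batches.

By Hoeffding's inequality, all of the at most $m_0^2$ estimates have error below $\gamma$, except with probability $\delta$. In that case every answer is valid for $p$, and the output is correct.

The state consists of the node, the position in the batch, and $k$ counters in $\{0,\dots,B\}$. Since $J=\mathcal O(\eta^{-1}\log\log(4|\mathcal F|))$, both bounds follow. ∎

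## C Proofs for Section 4

### C.1 Proof of Lemma 10

Let $\mathrm{cl}(y)$ be $y$ clipped to $[-3,3]$, and let $r(y)=y-\mathrm{cl}(y)$. Write $\varphi$ for the standard normal density. A centered Gaussian $G$ of variance at most 1 satisfies

$$\mathbb E\,r(G)^2\le2\int_0^\infty y^2\varphi(3+y)\,dy\le\frac{4\varphi(3)}{27}<\frac1{32^2}.$$

Set $u_0=u$. Given $u_k$, let $g_k$ be a fresh standard Gaussian vector in its ambient space. Define $u_{k+1}(x)$ to be the function $g\mapsto32\,r(\langle g,u_k(x)\rangle)$, viewed in $L^2$ of the Gaussian measure. These functions have norm at most 1. Since $\mathcal X$ is finite, they span a Euclidean space, and the construction can continue. Put

$$\psi(x)=\frac16\sum_{k\ge0}2^{-k}\,\mathrm{cl}(\langle g_k,u_k(x)\rangle)\in[-1,1].$$

Fix $\nu$ and write $d_k=\|\nu[u_k]\|$. We may assume $d_0>0$. The $d_k$ are bounded, so some $k$ maximizes $2^{-k}d_k$. For this $k$, we have $2^{-k}d_k\ge d_0$ and $d_{k+1}\le2d_k$.

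Condition on all the Gaussian vectors except $g_k$. The maps $u_j$ are deterministic, so

$$6\cdot2^k\,\nu[\psi]=a+G-R,$$

where $a$ is a constant, $G=\langle g_k,\nu[u_k]\rangle\sim N(0,d_k^2)$, and $R=\sum_x\nu(x)\,r(\langle g_k,u_k(x)\rangle)$. By construction, $\mathbb ER^2=(d_{k+1}/32)^2\le(d_k/16)^2$. Therefore

$$\Pr[|a+G|<d_k/2]+\Pr[|R|>d_k/4]\le\frac1{\sqrt{2\pi}}+\frac1{16}<\frac12.$$

Outside these two events, $|\nu[\psi]|\ge2^{-k}d_k/24\ge d_0/24$. ∎

### C.2 Proof of Proposition 9

Let $V$ be the set of concepts consistent with the answers so far; it contains the true concept. Let $E$ be the set of conflicts inside $V$. If $E$ is empty, return any member of $V$. Otherwise we construct a query for which either answer removes at least $|E|/40$ conflicts. This suffices, since initially $|E|\le|\mathcal F|^2/2$ and

$$(39/40)^{\lfloor80\ln|\mathcal F|\rfloor}\,|\mathcal F|^2/2\le e^{1/40}/2<1.$$

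*Choosing the reference.* Let $\mu(p)=\deg_E(p)/(2|E|)$, which is a distribution on $V$. Put $D(p,q)=\max\{\alpha,\|(p-q)[u_q]\|\}$. The map

$$q\longmapsto\frac{\sum_p\mu(p)\,p/D(p,q)}{\sum_p\mu(p)/D(p,q)}$$

sends the compact convex set $\mathrm{conv}(\mathcal F)$ continuously into itself. By Brouwer's theorem it has a fixed point $q$. At this point, $\sum_p\mu(p)(p-q)/D(p,q)=0$.

*The feature means are spread out.* Write $y_p=(p-q)[u_q]$ and $v_p=y_p/D(p,q)$. The fixed-point equation gives $\mathbb E_\mu v_p=0$, and clearly $\|v_p\|\le1$. By (4), every conflict has an endpoint with $\|v_p\|=1$. Since $\mu$ is the law of a random endpoint of a random conflict, $\mathbb E_\mu\|v_p\|^2\ge1/2$.

For independent $p,p'\sim\mu$, it follows that $\mathbb E\|v_p-v_{p'}\|^2\ge1$. This squared distance is at most 4, so

$$\Pr\bigl[\|v_p-v_{p'}\|\ge1/2\bigr]\ge\frac{1-1/4}{4-1/4}=\frac15.$$

Now $v_p$ is the projection of $y_p/\alpha$ onto the unit ball, and this projection does not increase distances. Thus $\|(p-p')[u_q]\|=\|y_p-y_{p'}\|\ge\alpha/2$ with probability at least $1/5$. Apply Lemma 10 to $u_q$. By averaging, some fixed query $\psi$ satisfies

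$$\Pr_{p,p'\sim\mu}\bigl[\,|p[\psi]-p'[\psi]|\ge\alpha/48\,\bigr]\ge1/10.\tag{10}$$

*Choosing the threshold.* Let $Y=p[\psi]$ for $p\sim\mu$. Let $a$ be the least value with $\Pr[Y\le a]\ge1/40$. Let $a'$ be the greatest value with $\Pr[Y\ge a']\ge1/40$. Two independent copies of $Y$ both lie in $[a,a']$ with probability greater than $9/10$. Together with (10), this forces $a'-a\ge\alpha/48$.

Query $\psi$ at threshold $(a+a')/2$, with tolerance $\alpha/100<(a'-a)/2$. The answer 1 eliminates every concept with $p[\psi]\le a$. The answer 0 eliminates every concept with $p[\psi]\ge a'$. In either case the eliminated concepts have $\mu$-mass at least $1/40$. Their degrees sum to at least $2|E|/40$, so at least $|E|/40$ conflicts disappear. ∎

### C.3 Proof of Theorem 11

Extend the learner so that it makes exactly $m_0$ queries and produces an output on every answer sequence. For $q\in\mathrm{conv}(\mathcal F)$, answer each query $\psi$ by rounding $q[\psi]$ without bias to an adjacent multiple of $\tau/2$. Only finitely many answer sequences $z$ can arise, and the probability $P_q(z)$ of each is continuous in $q$. Let $\psi_{z,j}$ be the $j$th query along $z$, and set

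$$u_q(x)=\Bigl(\sqrt{P_q(z)/m_0}\;\psi_{z,j}(x)\Bigr)_{z,j}.$$

This vector has norm at most 1.

Call $\{p,p'\}$ a conflict if $\rho(p,p')>2\varepsilon$. By the triangle inequality, no answer sequence is valid for both members of a conflict. So for every $z$ with $P_q(z)>0$, some $\psi_{z,j}$ has a mean under $p$ or $p'$ that differs from $q[\psi_{z,j}]$ by more than $\tau/2$. Averaging over $z$ gives

$$\|(p-q)[u_q]\|^2+\|(p'-q)[u_q]\|^2\ge\frac{\tau^2}{4m_0}.$$

Thus (4) holds with $\alpha=\tau/(3\sqrt{m_0})$, and Proposition 9 completes the proof. ∎
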